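# Fully Polynomial Approximation Schemes for Constrained Fuzzy $k$-Means with Outliers and Fixed $k$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Huang, and Feng approximate $k$-means with $m$ outliers within $1+\varepsilon$, also under capacity and fairness constraints, with a running time that contains the factor $((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$. We show that $\varepsilon$ leaves the exponent once the memberships are fractional and raised to any fixed power $q>1$, as in fuzzy clustering. For $n$ points in $\mathbb{R}^d$ and arbitrary convex constraints on the memberships, we give a randomized $(1+\varepsilon)$-approximation algorithm running in $(nd+\tau)((k+m)\varepsilon^{-1})^{O_q(k)}$ time, where $\tau$ is the time for one convex assignment problem. For fixed $k$ and $q$ and linear constraints, this is a fully polynomial scheme in any dimension and for any number of outliers.

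The algorithm applies, with $n$ in place of $m$, to every nonnegative objective that is concave in the squared point–center distances and convex in a fixed negative power of them. For $q=1+1/a$ with $a$ a positive integer, the exponent of $\varepsilon^{-1}$ is $O(ka)$. We prove this optimal for black-box constraints and, under randomized ETH, for explicit linear constraints.

**Keywords and phrases** Approximation algorithms, clustering, outliers

## 1 Introduction

A clustering of real data often has to ignore some points and obey side conditions, such as bounds on the cluster sizes. Zhang, Huang, and Feng [21] handled both requirements for Euclidean $k$-means with a polynomial dependence on the number of outliers. Their problem is the case $q=1$ of the following one, in which we combine an outlier budget with the fuzzy objective of Dunn [14] and Bezdek [4].

▶ **Definition 1** (constrained fuzzy $k$-MeansOut). *An instance consists of a set $P\subset\mathbb{R}^d$ of $n$ points, integers $k\ge1$ and $0\le m\le n$, a fuzzifier $q\ge1$, and a nonempty compact convex set*
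$$U\subseteq U_m=\Big\{u\in\mathbb{R}_{\ge0}^{P\times[k]}:\ \sum_j u_{pj}\le1\text{ for all }p,\ \ \sum_{p,j}u_{pj}\ge n-m\Big\}.$$
*The task is to find memberships $u\in U$ and centers $C=(c_1,\dots,c_k)$ minimizing $\sum_{p,j}u_{pj}^q\|p-c_j\|^2$.*

For $q=1$ and $U=U_m$, some optimal $u$ is integral, and we recover $k$-means with $m$ outliers. The scheme of [21] for this case takes $nd((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ time. That paper ends by asking whether $k$ and $\varepsilon$ can be removed from the exponent of $m$.

Some superpolynomial dependence on $\varepsilon^{-1}$ is to be expected at $q=1$. The 2-means problem is NP-hard on points with coordinates in $\{0,\pm1\}$ [2], and a fully polynomial-time approximation scheme (FPTAS) would solve these instances exactly. Under a fine-grained hypothesis, Cohen-Addad et al. [11] show that $k$-means requires $2^{(k/\varepsilon)^{1-o(1)}}$ time.

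Fuzzy objectives, usually with $q=2$, have long been used with outliers [12, 18] and size constraints [16], and are minimized in practice by alternating heuristics. The approximation schemes of Blömer, Brauer, and Bujna [7, 8] treat the problem without outliers or constraints, and they also have $\varepsilon^{-1}$ in the exponent. We know of no earlier approximation scheme for fuzzy clustering with outliers and general constraints. Table 1 compares the bounds.

**Table 1** $(1+\varepsilon)$-approximation algorithms in arbitrary dimension, for fixed $q$.

| Fuzzifier | Outliers and constraints | Dominant factor in the running time | Reference |
|---|---|---|---|
| $q=1$ | outliers, capacities | $((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}$ | [21] |
| $q=1$ | outliers, fairness for $\ell$ groups | $((k+m)\varepsilon^{-1})^{O(k\varepsilon^{-1})}(k\ell)^{O(k\ell)}$ | [21] |
| integer $q\ge2$ | none | $n^{\mathrm{poly}(k,\varepsilon^{-1})}$ | [7] |
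| $q>1$ | none | $(\log n)^{\mathrm{poly}(k,\varepsilon^{-1})}$ | [8] |
| $q>1$ | outliers, any convex constraints | $((k+m)\varepsilon^{-1})^{O(k)}$ | This work |

### 1.1 Our Results

The frameworks for constrained $k$-means [13, 6, 21] use one property of the objective: it is a minimum of linear functions of the squared distances. We show that one further property yields an FPTAS for fixed $k$. Below, $\circ$ denotes the entrywise product, and powers of matrices are taken entrywise.

▶ **Definition 2.** *An* objective *is a function $F(\gamma)=\inf_{(w,\omega)\in\mathcal A}(\langle w,\gamma\rangle+\omega)$ of $\gamma\in\mathbb{R}_{\ge0}^{P\times[k]}$, where $\mathcal A$ is a nonempty set of pairs with $w\in\mathbb{R}_{\ge0}^{P\times[k]}$ and $\omega\ge0$. For $a\ge1$, it is $a$-*smooth *if, for every $\gamma$, the map $t\mapsto F(\gamma\circ t^{-1/a})$ is convex on $(0,\infty)^{P\times[k]}$.*

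Write $\gamma(C)_{pj}=\|p-c_j\|^2$ and $\mathrm{opt}=\inf_C F(\gamma(C))$. We access $F$ through an *assignment oracle*. Given $\gamma$, it returns $(w,\omega)\in\mathcal A$ with $\langle w,\gamma\rangle+\omega\le(1+\delta)F(\gamma)$, or reports that $F(\gamma)=0$. We use $\delta=10^{-4}16^{-a}\varepsilon^2$, and $\tau$ denotes the time of one call.

Running times count arithmetic operations and random draws. The constants hidden in $O(\cdot)$ below are absolute. They are large, and we have not optimized them.

▶ **Theorem 3.** *Given an $a$-smooth objective $F$ and $\varepsilon\in(0,\frac12]$, a randomized algorithm finds, with probability at least $\frac12$, centers $C$ with $F(\gamma(C))\le(1+\varepsilon)\mathrm{opt}$ in $(nd+\tau)\,n^{O(k)}(k\varepsilon^{-1})^{O(ka)}$ time.*

Definition 1 corresponds to $\mathcal A=\{(u^q,0):u\in U\}$. For $q>1$ this objective is smooth for every $U$, and the factor $n^{O(k)}$ can be reduced.

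▶ **Theorem 4.** *For $q>1$ and $\varepsilon\in(0,\frac12]$, a randomized algorithm finds, with probability at least $\frac12$, a $(1+\varepsilon)$-approximate solution to constrained fuzzy $k$-MeansOut in time*
$$(nd+\tau)\,(k+m)^{O(k)}\,(k\varepsilon^{-1})^{O(k(q+1/(q-1)))}.$$

The solution violates neither the outlier budget nor the constraints. For linear constraints the oracle is a polynomial-time convex program, so for fixed $k$ and $q$ we obtain a randomized FPTAS. This covers capacities, and fairness for any number of overlapping groups.

Letting $q$ approach 1 also removes $\varepsilon$ from the exponent of $m$ for the objective of [21], at the price of fractional memberships whose small entries are not charged.

▶ **Corollary 5.** *Let $\mathrm{opt}_1$ be the optimum of an instance with $q=1$, and let $\varepsilon,\lambda\in(0,\frac12]$. With probability at least $\frac12$, one can find $u\in U$ and $C$ such that*
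$$\sum_{(p,j):\,u_{pj}\ge\lambda}u_{pj}\|p-c_j\|^2\le(1+\varepsilon)\mathrm{opt}_1$$
*in $(nd+\tau)(k+m)^{O(k)}(k\varepsilon^{-1})^{O(k\varepsilon^{-1}\log(1/\lambda))}$ time. Here $\tau$ refers to the fuzzifier $1+\varepsilon/(3\ln(1/\lambda))$.*

Both exponents in Theorem 4 are tight in the following sense. Let $|I|$ be the bit-size of an instance. Randomized ETH is the hypothesis that 3-SAT has no bounded-error algorithm with subexponential running time.

▶ **Theorem 6.** *Let $a$ be a positive integer and $q=1+1/a$.*

1. *There is an absolute constant $c>0$ with the following property. For $\varepsilon\le c(ka)^{-10}$, every algorithm that accesses $U$ only through the oracle and outputs a $(1+\varepsilon)$-approximate solution with probability at least $\frac12$ needs at least $\frac12\varepsilon^{-ka/8}-1$ calls. This holds even if $n=4ka$ and the oracle is exact.*
2. *Under randomized ETH, instances with linear constraints and $n=4ka$ cannot be $(1+\varepsilon)$-approximated in $f(k,a)(|I|\varepsilon^{-1})^{o(ka)}$ time for any computable $f$. This remains true if one of $k$ and $a$ is fixed.*
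3. *Under randomized ETH, for each fixed $a$, instances with linear constraints, $d=1$, and unrestricted $m$ cannot be approximated within any finite factor in $f(k)|I|^{o(k)}$ time for any computable $f$.*

### 1.2 Our Techniques

The scheme of [21] estimates a center by the mean of $O(\varepsilon^{-1})$ guessed points, which puts $\varepsilon^{-1}$ in the exponent. We guess only a constant number of points per cluster. We then reduce the error geometrically in $O(\log(k/\varepsilon))$ rounds, each of which succeeds with probability $2^{-O(ka)}$.

The intuition is that a smooth objective has only $O(a)$ non-convex directions per center. The negative part of its Hessian is controlled by the second-moment matrix of the unit vectors from the center to the points, and this matrix has trace one. Yu, Cheng, and Huang [20] used such a matrix to study when fuzzy $k$-means collapses to the overall centroid. Vavasis [19] exploited a fixed low-dimensional non-convex subspace in quadratic programming.

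In our setting the subspace moves with the centers, and the Hessian changes abruptly near input points. Under constraints there is also no formula for the memberships. We therefore work with a global inequality (Lemma 9), and we query the oracle as if each center were lifted out of $\mathbb{R}^d$ by its current error bound.

We borrow two sampling ideas. Growing a subspace from sampled points goes back to Bădoiu, Har-Peled, and Indyk [3]. Replacing points that are hard to sample by nearby approximate centers is from [6, 5], and is also used in [21].

## 2 Preliminaries

Let $[k]=\{1,\dots,k\}$. Throughout, we set
$$\eta=2^{-22},\quad A=2\eta^{-2},\quad \beta=4a/\eta,\quad T=\lceil5\beta\rceil,\quad H=300k/\varepsilon,\quad R=\lceil6\ln(8H)\rceil.$$
All random vectors in this section have finite support. The first lemma follows by expanding the squares.

▶ **Lemma 7.** *Let $w_p\ge0$, $W=\sum_pw_p>0$, and $c^*=W^{-1}\sum_pw_pp$. Then $\sum_pw_p\|p-c\|^2=\sum_pw_p\|p-c^*\|^2+W\|c-c^*\|^2$ for every $c\in\mathbb{R}^d$.*

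▶ **Lemma 8** ([1], repeated a constant number of times). *Given $k'$, one can find in $O(ndk')$ time a set $B\subseteq P$ of size $O(k')$ such that, with probability at least $0.9$, the sum $\sum_p\mathrm{dist}(p,B)^2$ is at most a constant times the optimal $k'$-means cost of $P$.*

An oracle answer gives an affine upper bound on $F$. Smoothness turns it into a lower bound as well.

▶ **Lemma 9.** *Let $F$ be $a$-smooth, and let $(w,\omega)$ be the oracle's answer at $\gamma$. For every $y\in[-\frac12,\frac12]^{P\times[k]}$,*
$$F(\gamma\circ(1-y))\ge\Big(1-\frac{\varepsilon}{20}\Big)F(\gamma)-\sum_{p,j}w_{pj}\gamma_{pj}\big(y_{pj}+4a\,y_{pj}^2e^{2a|y_{pj}|}\big).$$

**Proof.** We omit the indices $p,j$. Put $t=(1-y)^{-a}-1$ and $\theta=\sqrt\delta=4^{-a}\varepsilon/100$. Then $|t|\le2^a$ and $|\theta t|\le\frac12$. The function $G(s)=F(\gamma\circ(1+st)^{-1/a})$ is convex on $[-\theta,1]$, so
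$$F(\gamma\circ(1-y))=G(1)\ge G(0)-\frac{G(-\theta)-G(0)}{\theta}.$$
For $|x|\le\frac12$, Bernoulli's inequality gives $(1-x)^{-1/a}\le1+\frac{x}{a(1-x)}\le1+\frac xa+2x^2$. Bounding $G(-\theta)$ by the pair $(w,\omega)$, and using $\sum w\gamma\le2F(\gamma)$, we get
$$\frac{G(-\theta)-G(0)}{\theta}\le\Big(\frac\delta\theta+4^{a+1}\theta\Big)F(\gamma)+\sum w\gamma\frac ta\le\frac{\varepsilon}{20}F(\gamma)+\sum w\gamma\frac ta.$$
As a function of $y$, the quantity $t/a$ has value $0$ and derivative $1$ at zero. Its second derivative is $(a+1)(1-y)^{-a-2}\le8ae^{2a|y|}$. Taylor's theorem gives $t/a\le y+4ay^2e^{2a|y|}$. ◀

The next lemma says that $O(a)$ samples have a reasonable chance either to capture most of an unknown vector, or to leave a residual that is nearly uncorrelated with the distribution.

▶ **Lemma 10.** *Let $\xi$ be a random vector with $\|\xi\|\le1$, and let $\xi_1,\dots,\xi_T$ be independent copies of it. Let $L$ be a linear subspace and let $\|x\|\le h$. Denote by $r_t$ the component of $x$ orthogonal to $L+\mathrm{span}(\xi_1,\dots,\xi_t)$. Call $t$* terminal *if*
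$$\|r_t\|\le h/4\qquad\text{or}\qquad\mathbb{E}_\xi\exp\big(\beta\langle\xi,r_t\rangle^2/\|r_t\|^2\big)\le2.$$
*With probability at least $\frac12e^{-4\beta}$, some $t\in\{0,\dots,T\}$ is terminal.*

**Proof.** Let $t^*$ be the first terminal index, or $T$ if there is none. For $1\le i\le t^*$, put $\chi_i=\langle\xi_i,r_{i-1}\rangle^2/\|r_{i-1}\|^2\in[0,1]$. Then
$$\|r_i\|^2\le\|r_{i-1}-\langle r_{i-1},\xi_i\rangle\xi_i\|^2\le e^{-\chi_i}\|r_{i-1}\|^2.$$
Hence $\sum_{i\le t}\chi_i<\ln16<3$ for each non-terminal $t\le t^*$.

The process $Z_t=\prod_{i\le t}\frac12e^{\beta\chi_i}$, stopped at $t^*$, is a submartingale, so $\mathbb{E}Z_{t^*}\ge1$. We always have $Z_{t^*}\le e^{4\beta}$. If no index is terminal, then $Z_{t^*}\le e^{3\beta}2^{-T}\le\frac12$. These three bounds give the claim. ◀

▶ **Lemma 11.** *Let $\nu$ be a random vector with $\|\nu\|\le1$, and let $\nu_1,\dots,\nu_A$ be independent copies of it. With probability at least $\frac12$, every unit vector $e$ orthogonal to $\nu_1,\dots,\nu_A$ satisfies $\mathbb{E}_\nu\langle\nu,e\rangle^2\le\eta$.*

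**Proof.** Let $Q_t$ project onto the orthogonal complement of $\nu_1,\dots,\nu_t$, and let $M_t=Q_t\mathbb{E}[\nu\nu^{\top}]Q_t$. The operator norm $\|M_t\|$ is nonincreasing in $t$.

Since $\|Q_t\nu_{t+1}\|\le1$, we have $\operatorname{tr}M_t-\operatorname{tr}M_{t+1}\ge\nu_{t+1}^{\top}M_t\nu_{t+1}$. Given the first $t$ samples, the right side has expectation $\operatorname{tr}M_t^2\ge\|M_t\|^2$. Summing over $t$ gives $A\cdot\mathbb{E}\|M_A\|^2\le\operatorname{tr}M_0\le1$. By Markov's inequality, $\|M_A\|\le\eta$ with probability at least $\frac12$. ◀

## 3 The Sampling Algorithm

Algorithm 1 takes a distribution $\pi$ on $P$, to be chosen in Section 4. It maintains a *state* $(C,h)$, where $h_j$ is meant to bound the error of $c_j$.

---

**Algorithm 1** Trial$(P,F,\varepsilon,\pi)$

1. For each $j\in[k]$, draw *anchors* $b_{j,0},\dots,b_{j,A}$ and one more point $b_j'$ independently from $\pi$. Set $c_j\leftarrow b_{j,0}$ and $h_j\leftarrow4\|b_j'-b_{j,0}\|$. Record $C$.
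2. Repeat steps 3–5 for $R$ rounds.
3. Set $\gamma_{pj}\leftarrow\|p-c_j\|^2+h_j^2$ and obtain $(w,\omega)$ from the oracle. Stop if it reports $F(\gamma)=0$.
4. For each $j$, choose $t_j\in\{0,\dots,T\}$ uniformly. Draw $t_j$ points independently with probabilities proportional to $w_{pj}$, or none if these weights all vanish. Let $L_j$ be the span of $\sum_pw_{pj}(p-c_j)$, the vectors $b_{j,i}-c_j$, and the vectors $p-c_j$ for the drawn points $p$.
5. For each $j$ independently, with probability $\frac12$, add to $c_j$ a uniformly random vector of $L_j$ of length at most $2h_j$ and halve $h_j$. Then record $C$.

---

One trial takes $(nd+\tau)\cdot\mathrm{poly}(k,a,\log\varepsilon^{-1})$ time.

### 3.1 An Overview of Analysis

Assume in this section that $F$ is $a$-smooth and $\mathrm{opt}>0$. Put $\Lambda=\varepsilon\cdot\mathrm{opt}/12$. Fix $(w^*,\omega^*)\in\mathcal A$ and $C^*$ with
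$$\langle w^*,\gamma(C^*)\rangle+\omega^*\le\mathrm{opt}+\Lambda.$$
Let $W_j=\sum_pw^*_{pj}$ and $J=\{j:W_j>0\}$. By Lemma 7, we may assume $c_j^*=W_j^{-1}\sum_pw^*_{pj}p$ for $j\in J$. For these $j$, define $\sigma_j=\sqrt{\Lambda/(kW_j)}$, the scale below which an error in $c_j$ is harmless.

For $\zeta\in(0,1]$, we call $\pi$ a *$\zeta$-cover* if each $j\in J$ has a map $p\mapsto p'$ from $P$ to $P$ with two properties:

- $\|p-p'\|\le\eta\sigma_j$ for all $p$.
- If $p$ is drawn with probability $w^*_{pj}/W_j$, then the law $\mu_j$ of $p'$ satisfies $\pi\ge\zeta\mu_j$ pointwise.

▶ **Lemma 12.** *If $\pi$ is a $\zeta$-cover, then with probability at least $\zeta^{O(k)}(\varepsilon/k)^{O(ka)}$, Algorithm 1 records a tuple $C$ with $F(\gamma(C))\le(1+\frac\varepsilon2)\mathrm{opt}$.*

Call a state *valid* if $\|c_j-c_j^*\|\le\max\{h_j,\sigma_j\}$ for all $j\in J$. Call $j$ *active* if $j\in J$ and $h_j\ge\sigma_j$. We track the potential $\Psi=\sum_jW_jh_j^2$. By Lemma 7, every valid state satisfies
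$$F(\gamma(C))\le\langle w^*,\gamma(C)\rangle+\omega^*\le\mathrm{opt}+2\Lambda+\Psi.\tag{1}$$
It therefore suffices to reach a valid state with $\Psi<4\Lambda$. We first show that step 1 can produce a valid state with $\Psi\le256H^2\Lambda$. We then show that, in each round, clusters carrying half of the potential can halve their error bounds.

### 3.2 Proof of Lemma 12

The anchors are drawn only once, because the following guarantee holds at all scales simultaneously. This is what keeps the exponent of $m$ independent of $\varepsilon$ and $a$.

▶ **Lemma 13.** *With probability at least $(\zeta^{A+2}\eta/(32H))^k$, step 1 produces a valid state with $\Psi\le256H^2\Lambda$, and anchors with the following property. For every valid state, every active $j$, and every unit vector $e$ orthogonal to $b_{j,0}-c_j,\dots,b_{j,A}-c_j$,*
$$\sum_pw^*_{pj}\frac{\langle p-c_j,e\rangle^2}{\|p-c_j\|^2+h_j^2}\le20\eta W_j.\tag{2}$$

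**Proof.** Fix $j\in J$ and drop this index. Suppose that the $A+2$ points are drawn from $\mu$. We show that they are suitable with probability at least $\eta/(32H)$. This suffices, since drawing from $\pi$ retains at least a $\zeta^{A+2}$ fraction of this probability and different indices $j$ are independent.

For $x\sim\mu$, we have
$$D^2:=\mathbb{E}\|x-c^*\|^2\le4\,\mathrm{opt}/W+2\eta^2\sigma^2\le50k\sigma^2/\varepsilon.$$
Let $\rho$ be the least number with $\Pr[\|x-c^*\|\le\rho]\ge\eta$. Then $\Pr[\|x-c^*\|<\rho]<\eta$, and so $\rho^2\le2D^2$. With probability at least $\eta$, the distance $s=\|b_0-c^*\|$ is at most $\rho$. Condition on such a point $b_0$.

*The initial radius.* The variable $Y=\|b'-b_0\|$ satisfies $\mathbb{E}Y^2\le2D^2+2\rho^2\le H\sigma^2$.

If $s\le\sigma$, validity is automatic, and $Y\le4H\sigma$ holds with probability at least $\frac12$.

If $s>\sigma$, then $\mathbb{E}Y\ge\|\mathbb{E}b'-b_0\|\ge s-\eta\sigma\ge3s/4$. Values of $Y$ below $s/4$ contribute at most $s/4$ to this expectation. Values above $4H\sigma$ contribute at most $\mathbb{E}Y^2/(4H\sigma)\le s/4$. Hence $s/4\le Y\le4H\sigma$ with probability at least $1/(16H)$.

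In both cases, with probability at least $1/(16H)$, the radius $h=4Y$ satisfies $s\le\max\{h,\sigma\}$ and $Wh^2\le256H^2\Lambda/k$.

*The other anchors.* Let $\nu_x=(x-b_0)/\|x-b_0\|$, with $\nu_{b_0}=0$. Independently of $b'$, the conclusion of Lemma 11 holds for $\nu_{b_1},\dots,\nu_{b_A}$ with probability at least $\frac12$. Assume that it does, and consider a valid state and a vector $e$ as in the statement.

The vector $e$ is orthogonal to every $b_i-b_0$, so $\mathbb{E}_{x\sim\mu}\langle\nu_x,e\rangle^2\le\eta$. It is also orthogonal to $b_0-c$, so
$$\langle p-c,e\rangle=\langle p-p',e\rangle+\|p'-b_0\|\langle\nu_{p'},e\rangle.$$
Since $j$ is active, we have $\|c-c^*\|\le h$ and $\|p-p'\|\le\eta h$. If $\|p'-c^*\|\ge\rho$, then
$$\|p'-b_0\|\le2\|p'-c^*\|\le2\big(\|p-c\|+(1+\eta)h\big)\le3\sqrt{\|p-c\|^2+h^2}.$$
For these points, the fraction in (2) is at most $2\eta^2+18\langle\nu_{p'},e\rangle^2$. The remaining points have total weight below $\eta W$, and their fraction is at most 1. The sum in (2) is thus at most $(2\eta^2+18\eta+\eta)W\le20\eta W$. ◀

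Now consider a round that starts in a valid state with $\Psi\ge4\Lambda$ and with anchors as in Lemma 13. For active $j$, let $r_j$ be the component of $c_j^*-c_j$ orthogonal to $L_j$. Let $S$ be the set of active $j$ with $\|r_j\|>h_j/4$. For $j\in S$, put
$$\chi_{pj}=\frac{\langle p-c_j,r_j\rangle^2}{\gamma_{pj}\|r_j\|^2}\in[0,1].$$
We say that step 4 *succeeds* if
$$\sum_pw_{pj}e^{\beta\chi_{pj}}\le2\sum_pw_{pj}\qquad\text{for every }j\in S.\tag{3}$$
Apply Lemma 10 to each active $j$, with $\xi=(p-c_j)/\sqrt{\gamma_{pj}}$ and $x=c_j^*-c_j$. If all the weights $w_{pj}$ of some $j$ vanish, its condition holds trivially. Since $t_j$ is uniform, step 4 succeeds with probability at least $(e^{-4\beta}/(2T+2))^k$.

▶ **Lemma 14.** *If step 4 succeeds, then $\sum_{j\in S}W_jh_j^2\le\Psi/4$.*

**Proof.** Note that $\varepsilon\cdot\mathrm{opt}=12\Lambda\le3\Psi$. Adding the heights $h_j^2$ to (1) gives
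$$\langle w^*,\gamma\rangle+\omega^*\le\mathrm{opt}+\tfrac52\Psi.\tag{4}$$
As $\delta\le\varepsilon/12$, the oracle's answer satisfies $\langle w,\gamma\rangle+\omega\le\mathrm{opt}+3\Psi$. Subtracting $\langle w,\gamma(C)\rangle+\omega\ge\mathrm{opt}$ yields
$$\sum_jh_j^2\sum_pw_{pj}\le3\Psi.\tag{5}$$

For any $y\in[-\frac12,\frac12]^{P\times[k]}$, we have $F(\gamma\circ(1-y))\le\langle w^*,\gamma\circ(1-y)\rangle+\omega^*$. Combining this with Lemma 9, inequality (4), and $F(\gamma)\ge\mathrm{opt}$, we obtain
$$\sum_{p,j}(w^*_{pj}-w_{pj})\gamma_{pj}y_{pj}\le3\Psi+4a\sum_{p,j}w_{pj}\gamma_{pj}y_{pj}^2e^{2a|y_{pj}|}.\tag{6}$$

We now choose $y$. Let $K=256$. For $j\in S$, define
$$z_{pj}=K\langle p-c_j,r_j\rangle/\gamma_{pj},\qquad \ell_{pj}=\min\{\tfrac12,\ \chi_{pj}/\eta\},$$
and let $y_{pj}$ be the point of $[-\ell_{pj},\ell_{pj}]$ closest to $z_{pj}$. For $j\notin S$, set $y_{pj}=z_{pj}=0$.

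The vector $\sum_pw_{pj}(p-c_j)$ lies in $L_j$ and is therefore orthogonal to $r_j$. Moreover, $\sum_pw^*_{pj}(p-c_j)=W_j(c_j^*-c_j)$. Hence
$$\sum_{p,j}(w^*_{pj}-w_{pj})\gamma_{pj}z_{pj}=K\sum_{j\in S}W_j\|r_j\|^2.\tag{7}$$

Fix $p$ and $j\in S$, and omit the indices. We have $\gamma z^2=K^2\|r\|^2\chi\le K^2h^2\chi$. If $\chi=0$, then $y=z=0$. Otherwise $|z-y|\le z^2/\ell$. In either case,
$$\gamma|z-y|\le K^2h^2(2\chi+\eta)\le K^2h^2\eta e^{\beta\chi}.\tag{8}$$
Since $2a|y|\le\beta\chi/2$ and $4a\chi=\eta\beta\chi\le2\eta e^{\beta\chi/2}$, we also have
$$4a\gamma y^2e^{2a|y|}\le2K^2h^2\eta e^{\beta\chi}.\tag{9}$$

Write $z=y+(z-y)$ in (7). We bound the first part by (6) and (9). For the second part, we use the first bound of (8) on the terms with $w^*$ and the second bound on the terms with $w$. This gives
$$K\sum_{j\in S}W_j\|r_j\|^2\le3\Psi+K^2\sum_{j\in S}h_j^2\Big(\sum_pw^*_{pj}(2\chi_{pj}+\eta)+3\eta\sum_pw_{pj}e^{\beta\chi_{pj}}\Big).$$
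By (2) with $e=r_j/\|r_j\|$, the first inner sum is at most $41\eta W_j$. By (3) and (5), the remaining terms total at most $18\eta K^2\Psi$. The right side is thus at most $(3+59\eta K^2)\Psi\le4\Psi$. The left side is at least $16\sum_{j\in S}W_jh_j^2$. ◀

The inactive indices contribute at most $\Lambda\le\Psi/4$ to the potential. So if step 4 succeeds, the active indices outside $S$ carry at least $\Psi/2$. With probability $2^{-k}$, step 5 selects exactly these indices.

For each such $j$, the projection of $c_j^*-c_j$ onto $L_j$ has length at most $h_j$, and $\dim L_j\le T+A+2$. The random vector therefore lands within $h_j/4$ of this projection with probability at least $8^{-(T+A+2)}$. The new center is then within $h_j/4+\|r_j\|\le h_j/2$ of $c_j^*$.

Thus, with probability $2^{-O(ka)}$, the round ends in a valid state with potential at most $\frac58\Psi$. Since $(5/8)^R\cdot256H^2<4$, at most $R$ such rounds lead from the state of Lemma 13 to a valid state with $\Psi<4\Lambda$. By (1), its centers cost at most $\mathrm{opt}+6\Lambda=(1+\frac\varepsilon2)\mathrm{opt}$. Multiplying the conditional probabilities proves Lemma 12. ◀

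## 4 Applications

### 4.1 The Algorithm for Smooth Objectives

**Proof (of Theorem 3).** Let $\pi$ be uniform on $P$. If $\mathrm{opt}>0$, the map $p'=p$ shows that $\pi$ is a $(1/n)$-cover. By Lemma 12, after $n^{O(k)}(k\varepsilon^{-1})^{O(ka)}$ independent trials, some recorded tuple costs at most $(1+\frac\varepsilon2)\mathrm{opt}$ with probability at least $0.9$. We call the oracle at $\gamma(C)$ for each recorded $C$ and return the tuple with the smallest reported value. Its cost is at most $(1+\delta)(1+\frac\varepsilon2)\mathrm{opt}\le(1+\varepsilon)\mathrm{opt}$.

Suppose now that $\mathrm{opt}=0$. Moving every center to its nearest input point multiplies each entry of $\gamma(C)$, and hence $F$, by at most 4. So some tuple in the finite set $P^k$ has cost zero, and step 1 records it with probability at least $n^{-k}$. ◀

### 4.2 The Algorithm for Constrained Fuzzy $k$-MeansOut

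We verify smoothness in a form that also allows convex penalties and other powers of the distance.

▶ **Lemma 15.** *Let $q>1$ and $0<z\le2$. Let $\Omega:\mathbb{R}_{\ge0}^{P\times[k]}\to[0,\infty]$ be convex and not identically infinite. Then*
$$F(\gamma)=\inf_u\Big(\sum_{p,j}u_{pj}^q\gamma_{pj}^{z/2}+\Omega(u)\Big)$$
*is an $a$-smooth objective for $a=\max\{1,\frac{z}{2(q-1)}\}$.*

**Proof.** The function $x^{z/2}$ on $[0,\infty)$ is the infimum of its tangents at positive points, and these have nonnegative coefficients. So $F$ is an objective.

Put $b=z/(2a)\le q-1$. The function $u^qt^{-b}$ is jointly convex for $u\ge0$ and $t>0$. Indeed, for $u>0$ its Hessian has positive diagonal entries and determinant $qb(q-1-b)u^{2q-2}t^{-2b-2}\ge0$. Hence $F(\gamma\circ t^{-1/a})$ is the infimum over $u$ of a jointly convex function of $(u,t)$, and is convex in $t$. ◀

**Proof (of Theorem 4).** Apply Lemma 15 with $z=2$, taking $\Omega=0$ on $U$ and $\Omega=\infty$ elsewhere. The objective is $a$-smooth for $a=\max\{1,1/(q-1)\}$. It remains to find a better cover.

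In an optimal solution, at most $2m$ points have total membership below $\frac12$. Every other point has a membership of at least $1/(2k)$. Opening extra centers at the former points shows that the optimal $(k+2m)$-means cost is at most $(2k)^q\mathrm{opt}$. With probability at least $0.9$, Lemma 8 gives a set $B\subseteq P$ of size $O(k+m)$ with
$$\Phi:=\sum_p\mathrm{dist}(p,B)^2=O((2k)^q\mathrm{opt}).$$

If $\Phi=0$, then $n=O(k+m)$ and Theorem 3 applies directly. Otherwise $\mathrm{opt}>0$, and we let $\pi$ be the average of the uniform distribution on $B$ and the distribution $\mathrm{dist}(p,B)^2/\Phi$.

For $j\in J$, let $p'$ be the point of $B$ nearest to $p$ if $\mathrm{dist}(p,B)\le\eta\sigma_j$, and let $p'=p$ otherwise. Each $x\in B$ has $\pi(x)\ge\mu_j(x)/(2|B|)$. Each other point $x$ in the support of $\mu_j$ has $\mu_j(x)\le1/W_j$, because memberships are at most 1. For such a point,
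$$\pi(x)\ge\frac{\eta^2\sigma_j^2}{2\Phi}=\frac{\eta^2\Lambda}{2k\Phi W_j}\ge\frac{\eta^2\Lambda}{2k\Phi}\,\mu_j(x).$$
Thus $\pi$ is a $\zeta$-cover with $\zeta^{-1}=O((k+m)(2k)^q\varepsilon^{-1})$. We repeat Algorithm 1 and select the best tuple as in Theorem 3. The oracle supplies the memberships. ◀

**Proof (of Corollary 5).** Apply Theorem 4 with $q=1+\varepsilon/(3\ln(1/\lambda))$ and accuracy $\varepsilon/3$. Since $u^q\le u$ on $[0,1]$, the fuzzy optimum is at most $\mathrm{opt}_1$. Each entry $u\ge\lambda$ satisfies $u\le\lambda^{1-q}u^q=e^{\varepsilon/3}u^q$. Finally, $e^{\varepsilon/3}(1+\varepsilon/3)\le1+\varepsilon$. ◀

### 4.3 Capacities, Fairness, and Other Variants

Upper and lower bounds on the cluster sizes $\sum_pu_{pj}$ are linear constraints. So are an outlier budget for a group $G\subseteq P$ and the fairness condition
$$\alpha_G\sum_{p\in P}u_{pj}\le\sum_{p\in G}u_{pj}\le\alpha'_G\sum_{p\in P}u_{pj}.$$
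For such constraints the oracle minimizes a convex function over a polytope. On rational inputs with fixed rational $q$, the ellipsoid method [15] does this in time polynomial in $|I|$ and $\log\varepsilon^{-1}$. The queries can be rounded to polynomially many bits, since each nonzero entry lies between $4^{-R}$ times the smallest squared interpoint distance and a constant times the largest. The number of groups therefore affects the running time only polynomially.

Theorem 3 and Lemma 15 also cover the following objectives, each with any additional convex constraints:

- fuzzy $k$-median with outliers, where $z=1$;
- noise clustering [12], where $\Omega(u)=\lambda\sum_p(1-\sum_ju_{pj})^q$ on $U_n$;
- possibilistic $c$-means [18], where $\Omega(u)=\sum_{p,j}\lambda_j(1-u_{pj})^q$ on $[0,1]^{P\times[k]}$.

## 5 Lower Bounds for Constrained Cases

The first two parts of Theorem 6 use a point set on which fuzzy clustering simulates norm maximization in $2ka$ dimensions.

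Let $q=1+1/a$, and let $e_1,\dots,e_{2a}$ be the standard basis of $\mathbb{R}^{2a}$. The set $P$ consists of the $4ka$ points $3je_1\pm e_i$ with $j\in[k]$ and $i\in[2a]$, and we set $m=2ka$. For $x\in\mathbb{R}^{[k]\times[2a]}$ with $\|x\|\le\frac12$, let $u(x)\in U_m$ give the point $3je_1\pm e_i$ membership $(1\pm x_{ji})/2$ in cluster $j$ and membership zero elsewhere. Each nonempty compact convex set $X$ of such vectors defines an instance with $U=u(X)$.

▶ **Lemma 16.** *Let $g(x)$ be $2^q$ times the least cost of $u(x)$ over all choices of centers. There is an absolute integer constant $C_0\ge1$ such that $\big|g(x)-4ka+qa^{-2}\|x\|^2\big|\le C_0\|x\|^4$.*

**Proof.** By Lemma 7, cluster $j$ contributes $E_j-N_j/E_j$ to $g(x)$, where
$$E_j=\sum_i\big((1+x_{ji})^q+(1-x_{ji})^q\big)=4a+q(q-1)\|x_j\|^2+O(\|x_j\|^4),$$
$$N_j=\sum_i\big((1+x_{ji})^q-(1-x_{ji})^q\big)^2=4q^2\|x_j\|^2+O(\|x_j\|^4).$$
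The error terms are uniform for $q\in(1,2]$, and $E_j\ge4a$. The coefficient of $\|x_j\|^2$ in the contribution is $q(q-1)-q^2/a=-q/a^2$. ◀

### 5.1 Black-Box Constraints

We hide a short spike on a ball, as in oracle lower bounds for the radii of convex bodies [9].

**Proof (of Theorem 6, part 1).** Set $\kappa=(70C_0ka^5\varepsilon)^{1/2}$ and $r^2=\kappa/(17C_0a^2)$. If $c$ is small enough, then $2\kappa\le\varepsilon^{1/4}$. Let $X_0$ be the ball of radius $r$ about the origin. For a uniformly random unit vector $v$, let $X_v$ be the convex hull of $X_0$ and the point $(1+\kappa)rv$.

By Lemma 16, the value of $g$ at this point is smaller than every value on $X_0$ by at least
$$2\kappa r^2a^{-2}-17C_0r^4=\frac{\kappa^2}{17C_0a^4}>4ka\varepsilon.$$
Since $g(0)=4ka$, no point of $X_0$ gives a $(1+\varepsilon)$-approximation for $X_v$.

For $x\ne0$, let the *cap of $x$* be the set of unit vectors $v$ with $(1+\kappa)\langle x,v\rangle>\|x\|$. The sine of its angular radius is at most $\sqrt{2\kappa}$, so its measure is at most $(2\kappa)^{(2ka-1)/2}\le\varepsilon^{ka/8}$.

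An oracle call minimizes a differentiable convex function of $x$. At a minimizer $x^\circ$ over $X_0$, either the gradient vanishes, or $\|x^\circ\|=r$ and the gradient is a negative multiple of $x^\circ$. So $x^\circ$ is also a minimizer over $X_v$ unless $v$ lies in its cap. We let the oracle for $X_v$ return $x^\circ$ whenever it is a minimizer. Likewise, a point outside $X_0$ belongs to $X_v$ only if $v$ lies in its cap.

Fix the random choices of an algorithm that makes at most $Q$ calls, and run it on $X_0$. Unless $v$ lies in one of at most $Q+1$ caps, it behaves identically on $X_v$ and fails there. Averaging over the random choices gives $(Q+1)\varepsilon^{ka/8}\ge\frac12$. ◀

### 5.2 Explicit Linear Constraints

Under ETH, a clique or a dominating set of size $t$ in an $N$-vertex graph cannot be detected in $f(t)N^{o(t)}$ time [10]. The same reductions apply to randomized algorithms under randomized ETH. Our encoding of cliques follows the idea of Knauer, König, and Werner [17].

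**Proof (of Theorem 6, part 2).** We seek a clique of size $t=ka$ in a graph on $[N]$. Adding universal vertices makes the clique size a multiple of any fixed $k$ or $a$.

The rational unit vectors $v_i=(N^2-i^2,\,2iN)/(N^2+i^2)$, $i\in[N]$, are at pairwise distance at least $1/N$. So their pairwise inner products are at most $1-\kappa$, where $\kappa=1/(2N^2)$. Let $Y$ be the polytope of all $y=(y_1,\dots,y_t)\in(\mathbb{R}^2)^t$ such that each $y_l$ lies in $\mathrm{conv}\{0,v_1,\dots,v_N\}$ and
$$\langle v_i,y_l\rangle+\langle v_{i'},y_{l'}\rangle\le2-\kappa$$
whenever $l\ne l'$ and the vertices $i,i'$ are equal or non-adjacent.

A $t$-clique gives a point of $Y$ with $\|y\|^2=t$. Conversely, suppose that $y\in Y$ and $\|y\|^2>t-\kappa/2$. Each $l$ then has a vertex $i_l$ with $\langle v_{i_l},y_l\rangle\ge\|y_l\|^2>1-\kappa/2$. The constraints force these vertices to be distinct and pairwise adjacent.

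Take $X=\rho Y$ with $\rho=1/(4C_0Nat)$. If a clique exists, Lemma 16 shows that, for every $y$ with $\|y\|^2\le t-\kappa/2$, the value $g(\rho y)$ exceeds $\min_Xg$ by at least
$$\frac{\rho^2\kappa}{2a^2}-2C_0\rho^4t^2\ge\frac{\rho^2}{8N^2a^2}.$$
Also $\min_Xg\le4t$. For $\varepsilon=\rho^2/(40N^2a^2t)$, a $(1+\varepsilon)$-approximate solution therefore has $\|y\|^2>t-\kappa/2$ exactly when a clique exists. Both $|I|$ and $\varepsilon^{-1}$ are polynomial in $Nt$, which proves the claim. ◀

**Proof (of Theorem 6, part 3).** Place the vertices of a graph at distinct points of the line, and set $m=n$. For each vertex, require the total membership of its closed neighborhood to be at least 1.

A dominating set of size at most $k$ gives a solution of cost zero. Conversely, in a solution of cost zero, every point with positive membership is a center, so these at most $k$ points dominate the graph. Any finite approximation ratio distinguishes zero cost from positive cost. ◀

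## 6 Conclusions

For fixed $k$, fixed $q>1$, and linear constraints, fuzzy $k$-means with any number of outliers has a randomized FPTAS in every dimension. The proof uses only that the objective is concave in the squared distances and convex in a negative power of them. For $q=1+1/a$, the exponent $\Theta(ka)$ measures how the constrained problem becomes harder as it approaches the one in [21].

We do not settle the question of [21] for $q=1$ with an exact outlier budget, since Corollary 5 leaves small memberships uncharged. For $q>1$, Theorem 6 shows that, under randomized ETH, general constraints keep $k$ in the exponent of $m$. It would be interesting to know whether it can be removed when the outlier budget is the only constraint.

## References

1. A. Aggarwal, A. Deshpande, and R. Kannan. Adaptive sampling for $k$-means clustering. In *APPROX*, 2009.
2. D. Aloise, A. Deshpande, P. Hansen, and P. Popat. NP-hardness of Euclidean sum-of-squares clustering. *Mach. Learn.*, 75, 2009.
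3. M. Bădoiu, S. Har-Peled, and P. Indyk. Approximate clustering via core-sets. In *STOC*, 2002.
4. J. C. Bezdek. *Pattern Recognition with Fuzzy Objective Function Algorithms*. Plenum, 1981.
5. A. Bhattacharya, D. Goyal, R. Jaiswal, and A. Kumar. On sampling based algorithms for $k$-means. In *FSTTCS*, 2020.
6. A. Bhattacharya, R. Jaiswal, and A. Kumar. Faster algorithms for the constrained $k$-means problem. *Theory Comput. Syst.*, 62, 2018.
7. J. Blömer, S. Brauer, and K. Bujna. Complexity and approximation of the fuzzy $K$-means problem. arXiv:1512.05947, 2015.
8. J. Blömer, S. Brauer, and K. Bujna. Coresets for fuzzy $K$-means with applications. In *ISAAC*, 2018.
9. A. Brieden, P. Gritzmann, R. Kannan, V. Klee, L. Lovász, and M. Simonovits. Deterministic and randomized polynomial-time approximation of radii. *Mathematika*, 48, 2001.
10. J. Chen, X. Huang, I. A. Kanj, and G. Xia. Strong computational lower bounds via parameterized complexity. *J. Comput. Syst. Sci.*, 72, 2006.
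11. V. Cohen-Addad, Karthik C. S., D. Saulpic, and C. Schwiegelshohn. Near-optimal bounds for parameterized Euclidean $k$-means. arXiv:2603.28268, 2026.
12. R. N. Davé. Characterization and detection of noise in clustering. *Pattern Recognit. Lett.*, 12, 1991.
13. H. Ding and J. Xu. A unified framework for clustering constrained data without locality property. *Algorithmica*, 82, 2020.
14. J. C. Dunn. A fuzzy relative of the ISODATA process and its use in detecting compact well-separated clusters. *J. Cybernetics*, 3, 1973.
15. M. Grötschel, L. Lovász, and A. Schrijver. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
16. F. Höppner and F. Klawonn. Clustering with size constraints. In *Computational Intelligence Paradigms*. Springer, 2008.
17. C. Knauer, S. König, and D. Werner. Fixed-parameter complexity and approximability of norm maximization. *Discrete Comput. Geom.*, 53, 2015.
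18. R. Krishnapuram and J. M. Keller. A possibilistic approach to clustering. *IEEE Trans. Fuzzy Syst.*, 1, 1993.
19. S. A. Vavasis. Approximation algorithms for indefinite quadratic programming. *Math. Program.*, 57, 1992.
20. J. Yu, Q. Cheng, and H. Huang. Analysis of the weighting exponent in the FCM. *IEEE Trans. Syst. Man Cybern. B*, 34, 2004.
21. Z. Zhang, J. Huang, and Q. Feng. Faster approximation schemes for (constrained) $k$-means with outliers. In *MFCS*, pages 84:1–84:17, 2024.
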